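# A dynamic bilevel pricing model: near-optimal flight fares at every capacity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a dynamic, capacitated version of the bilevel pricing model of Marcotte, Savard and Zhu, with fares attached to flights. An airline sells seats on a network to $N$ successive travellers, who trade money against time and may choose competitors' flights. Each market has distinct flight durations, and has either a uniform value of time or a single competing flight and a smooth regular distribution. We give a policy, based on a few convex programs per period, that loses $O(\log^2N)$ against the optimal dynamic policy when competitors' fares are in general position, and $O((N\log N)^{1/3})$ otherwise. The constants depend on the network and the demand, but not on the capacities. The proof applies to any revenue function that is the sum of a smooth strongly concave function and a concave polyhedral one. In a three-flight example, both the deterministic bound and ordinary re-solving are off by order $\sqrt N$.

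**Keywords:** Pricing, Revenue management, Bilevel programming, Product differentiation, Degeneracy

---

## 1. Introduction

An airline's fares determine which travellers it takes from its competitors and how fast its seats run out. Marcotte, Savard and Zhu (2009) analyze the first effect in a static bilevel model with a continuously distributed value of time (VOT). They divide the fare space into market structures and, for a uniform VOT, maximize a concave quadratic on each of exponentially many regions. Their conclusion sets the further goal of embedding this model in the dynamic setting of yield management.

This paper does so for fares attached to flights, as in Côté, Marcotte and Savard (2003). We first show that, under a regularity condition on the VOT, the capacitated static problem is a single convex program. Its objective has kinks where a competing flight enters or leaves the market. Because of these kinks, the static value can exceed the optimal dynamic revenue over $N$ periods by order $\sqrt N$. Re-solving the static program after every traveller can lose a further amount of that order.

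Our main result overcomes both difficulties. Suppose that each market has a uniform VOT, or has one competing flight and a smooth regular VOT. Then a policy that re-solves, and rounds the solution to a nearby boundary between market structures, loses $O(\log^2N)$ for competitors' fares in general position. It loses $O((N\log N)^{1/3})$ for all competitors' fares. Both bounds are uniform in the capacities. They follow from a theorem on price-based network revenue management that does not depend on the VOT model.

Gallego and van Ryzin (1997) proved an $O(\sqrt N)$ loss for concave revenue functions. Jasin (2014) obtained $O(\log N)$, and Wang and Wang (2022) obtained $O(1)$, under smoothness and nondegeneracy conditions. Ao, Jiang and Simchi-Levi (2026) allow degenerate multipliers, but require a local margin around the static solution. Their logarithmic bound is measured against the static value, so it cannot hold in our setting. Without nondegeneracy, Besbes, Kanoria and Kumar (2025) and Jiang, Ma and Zhang (2025) prove $O(\log^2N)$ bounds for accept/reject problems, which cover pricing with independent demands through virtual values. A recent preprint (arXiv:2612.29836) obtains constant loss for assortment control under logit choice. For pricing with both substitution and kinks, we know of no earlier bound below $O(\sqrt N)$ that is uniform in the capacities.

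The accept/reject analyses compare a policy with a seller who knows all arrivals in advance. With substitution, the distribution of the relevant noise depends on the fares, so a policy could in principle gain by manipulating it. Our main step shows that strong concavity makes such manipulation cost almost as much as it yields. The noise of every policy can then be replaced by one Gaussian vector.

Several ingredients are borrowed. Rounding near a kink comes from the two accept/reject papers above and from Bumpensanti and Wang (2020). Accounting for the loss period by period follows Vera and Banerjee (2021). The replacement of noise is Lindeberg's method (see Bolthausen 1982), and Yan, Wang and Ying (2024) use a Gaussian correction for degenerate bandit problems with a fixed horizon. Treating outside options as products of the seller is an idea from the screening model of Jullien (2000).

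Section 2 states the model and the main result. Section 3 eliminates the lower level, and Section 4 studies the sensitivity of the resulting program. Section 5 analyzes the policy, and Section 6 works out an example.

## 2. A dynamic product differentiation model

Table 1 shows a variant of the Montreal–Shanghai market of Marcotte et al. (2009), in which the second flight now belongs to a competitor. The VOT is uniform on $[0,90]$.

| Flight | Seller | Fare | Travel time |
|---|---|---|---|
| 1 | competitor | 1320 | 36 hours |
| 2 | competitor | 1770 | 26 hours |
| 3 | Air Canada | $T$ | 18 hours |

Table 1: A market with two competing flights

At $T=2130$, Air Canada carries half of the travellers and flight 2 has just lost its last customer. If Air Canada has seats for half of the travellers, its static optimum thus lies on a boundary between two market structures.

The general notation is as follows.

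| Symbol | Meaning |
|---|---|
| $W$ | finite set of origin–destination markets |
| $K_w$ | finite set of flights of market $w$; $K$ is their disjoint union |
| $K_w^1,\ K_w^2$ | flights that use, respectively do not use, a leg of the leader |
| $G_j$ | duration of flight $j$ |
| $b_j$ | fixed amount charged on flight $j$ by other airlines |
| $Q_w$ | quantile function of the VOT in market $w$ |
| $d_w>0$ | probability that a traveller belongs to market $w$ |
| $\Delta$ | 0–1 incidence matrix of the leader's legs and the flights |
| $c$ | nonnegative integer vector of seats on the leader's legs |

Periods are numbered backwards, $t=N,\dots,1$. In each period the leader, knowing the past, posts a fare $T_j$ on each of its flights. Fares are unrestricted in sign, and $T_j=0$ on competing flights. One traveller then arrives, independently of the past. A traveller of market $w$ with VOT $\alpha$ takes the flight $j\in K_w$ that minimizes
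$$b_j+T_j+\alpha G_j .$$
Idle periods can be represented by a market consisting of one competing flight. A flight that lacks a seat must be priced so that it sells with probability zero. Let $V_N(c)$ be the supremum of the leader's expected revenue over all policies.

**Assumption H₀** In each market, the durations are distinct, $K_w^2\neq\emptyset$, and $Q_w$ is continuous and strictly increasing on $[0,1]$.

**Assumption H₁** Each market satisfies one of the following conditions.

(a) The VOT is uniform on an interval.

(b) There is exactly one competing flight, and $Q_w\in C^2[0,1]$ satisfies $((1-q)Q_w)''<0<(qQ_w)''$ on $[0,1]$.

The inequalities in (b) are the strict form of the regularity conditions of Myerson and Satterthwaite (1983). They hold for every positive, continuously differentiable, log-concave density on a compact interval.

**Theorem 2.1** *Under H₀ and H₁, there is a constant $C$, independent of $c$ and of $N\ge2$, such that the policy of Section 5 earns at least*
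$$V_N(c)-C(N\log N)^{1/3}.$$
*If the competitors' fares avoid a certain finite union of hyperplanes, which depends neither on $\Delta$ nor on $c$, the policy earns at least*
$$V_N(c)-C\log^2N .$$

## 3. The demand (lower level) assignment problem

We consider one market under H₀ and drop the index $w$. Number the flights so that $G_1>\dots>G_n$, and put $g_k=G_k-G_{k+1}$. For a vector $h$ of market shares, define
$$q_0=0,\qquad q_k=h_1+\dots+h_k,\qquad a_j(h)=\sum_{k<j}g_kQ(q_k).$$

**Lemma 3.1** *A vector $D$ of total prices induces the shares $h$ if and only if every $j$ with $h_j>0$ minimizes $D_j-a_j(h)$.*

**Proof.** At prices $a(h)$, the disutility of flight $k+1$ minus that of flight $k$ is $g_k(Q(q_k)-\alpha)$. Hence flight $j$ is optimal on $[Q(q_{j-1}),Q(q_j)]$, and uniquely so in the interior of that interval. The shares do not change if we add a constant to all prices and raise the prices of unused flights. This proves sufficiency.

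Conversely, let $D$ induce $h$. Travellers with a higher VOT take faster flights, so each used flight $j$ is optimal on the same interval as above. The minimal disutilities under $D$ and under $a(h)$ therefore have the same slopes, and differ by a constant $\lambda$ on $[Q(0),Q(1)]$. Evaluating at $\alpha=Q(q_j)$ gives $D_j\ge a_j(h)+\lambda$, with equality if $h_j>0$. $\square$

Now set
$$\lambda(h)=\min_{i\in K^2}\{b_i-a_i(h)\},\qquad P_j(h)=a_j(h)+\lambda(h),$$
$$R(h)=\sum_{j=1}^n h_j\,(P_j(h)-b_j)=\sum_{k<n}g_k(1-q_k)Q(q_k)-\langle b,h\rangle+\lambda(h).\tag{1}$$
Note that $P_i(h)\le b_i$ for $i\in K^2$. Thus $R(h)$ is the revenue of a leader who may also subsidize competing flights. The next theorem shows that this freedom is worthless.

**Theorem 3.1** *Under H₀:*

*(i) Fares that induce $h$ earn at most $R(h)$ per traveller.*

*(ii) For every $h$, there are fares that give each $j\in K^1$ the share $h_j$ and earn at least $R(h)$.*

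*(iii) If $(1-q)Q(q)$ is concave and $qQ(q)$ is convex, then $R$ is concave.*

**Proof.** (i) Let $D=b+T$. Then $\min_j\{D_j-a_j(h)\}\le\lambda(h)$. By Lemma 3.1, $D_j\le P_j(h)$ on every used flight, so the revenue $\sum_jh_j(D_j-b_j)$ is at most $R(h)$.

(ii) Among the share vectors $h'$ that agree with $h$ on $K^1$, let $h^\circ$ minimize the convex function
$$\langle b,h'\rangle+\sum_{k<n}g_k\int_0^{q'_k}Q(q)\,dq,$$
which is of the type introduced by Leurent (1993). Its $j$th partial derivative is $b_j-a_j(h')+a_n(h')$. Hence every $i\in K^2$ with $h_i^\circ>0$ attains $\lambda(h^\circ)$, that is, $P_i(h^\circ)=b_i$. By Lemma 3.1, the fares $T_j=P_j(h^\circ)-b_j$, $j\in K^1$, induce $h^\circ$. The terms of $R(h)$ indexed by $K^2$ are nonpositive, so it suffices to prove that $P(h)\le P(h^\circ)$.

Suppose that $E=P(h)-P(h^\circ)$ has a positive maximum. Let $[k..l]$ be a maximal run of consecutive indices attaining it. A competing flight $i$ in the run has $P_i(h^\circ)<b_i$, and so $h_i^\circ=0$. Therefore $h_j\ge h_j^\circ$ throughout the run.

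The run is not all of $[1..n]$, since $E_i\le0$ at an index attaining $\lambda(h^\circ)$. Moreover,
$$E_{j+1}-E_j=g_j\,(Q(q_j)-Q(q_j^\circ)).$$
It follows that $q_{k-1}\ge q_{k-1}^\circ$ and $q_l\le q_l^\circ$, with at least one inequality strict. The run then has a smaller total share under $h$ than under $h^\circ$, a contradiction.

(iii) By (1),
$$R(h)=\min_{i\in K^2}\Big\{b_i+\sum_{i\le k<n}g_k(1-q_k)Q(q_k)-\sum_{k<i}g_kq_kQ(q_k)\Big\}-\langle b,h\rangle,\tag{2}$$
which is a minimum of concave functions. $\square$

Return to the network. Let $\mathbf 1_w$ be the indicator vector of $K_w$, let $x^w$ be the restriction of $x$ to $K_w$, and put
$$X=\{x\ge0:\langle\mathbf 1_w,x\rangle=d_w\ \ \forall w\},\qquad r(x)=\sum_wd_wR_w(x^w/d_w).$$
By Theorem 3.1, static pricing with $\beta$ seats per period amounts to
$$\max\{r(x):x\in X,\ \Delta x\le\beta\}.\tag{3}$$
Under the condition in (iii), this is one convex program, and no market structures need to be enumerated.

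The dynamic problem leads to the following **control problem**. In period $t$, choose $x_t\in X$ and collect $r(x_t)$. A unit vector $\xi_t\in\mathbb R^K$ is then drawn, the $j$th with conditional probability $x_{t,j}$. The seats evolve by $c_N=c$ and $c_{t-1}=c_t-\Delta\xi_t$, and must remain nonnegative.

By (i), the value of the control problem is at least $V_N(c)$. By (ii), a control rule depending only on $(t,c_t)$ can be implemented by fares, with the same law of $(c_t)$ and no less revenue. It therefore suffices to study the control problem.

## 4. Sensitivity analysis of the static program

From here on we use only the following properties. All norms are Euclidean.

**Assumption H₂** Each $K_w$ contains an index whose column in $\Delta$ is zero, and on $X$
$$r(x)=s(x)+\sum_w\min_{i\in I_w}\ell_i(x).$$
The $I_w$ are finite index sets, disjoint from one another and from $K$, and the $\ell_i$ are affine. The function $s:\mathbb R^K\to\mathbb R$ has a Lipschitz gradient, and for some $\kappa>0$,
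$$s(y)\le s(x)+\langle\nabla s(x),y-x\rangle-\kappa|y-x|^2\qquad\forall x,y.$$

**Definition 4.1** *The slack at $x$ of $j\in K$ is $x_j$, and that of $i\in I_w$ is $\ell_i(x)-\min_{i'\in I_w}\ell_{i'}(x)$. Let $S(x,\delta)$ be the set of indices with slack at most $\delta$. For an index set $S$, let $X_S$ be the polytope of points of $X$ at which all slacks in $S$ vanish. Let $L_S$ be the span of the vectors $\mathbf 1_w$ and $\nabla\ell_i-\nabla\ell_{i'}$, for $w\in W$ and $i,i'\in S\cap I_w$.*

*We call $r$ transversal if, for every $x\in X$, no nonzero vector of $L_{S(x,0)}$ vanishes on the support of $x$.*

Transversality involves neither $\Delta$ nor $c$. It imposes nothing at points where every flight has a positive share.

**Lemma 4.1** *Assumptions H₀ and H₁ imply H₂. Moreover, $r$ is transversal for all competitors' fares outside a finite union of hyperplanes.*

**Proof.** In a market of type (a), use (1). The functions $d_w(b_i-a_i)$, $i\in K_w^2$, are affine and serve as the $\ell_i$. The other terms go into $s$.

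In a market of type (b), the minimum in (2) has one term. We put all of (2) into $s$ and take a single $\ell_i=0$. Each function of $q_k$ is extended beyond $[0,1]$ by its second-order Taylor polynomials at the endpoints.

In both cases, subtract $(\langle\mathbf 1_w,x\rangle-d_w)^2$, which vanishes on $X$. Since $q_1,\dots,q_{n-1}$ and $\langle\mathbf 1_w,x\rangle$ are linear coordinates for $x^w$, the function $s$ satisfies H₂.

Transversality can be checked market by market, and it is automatic in type (b). Suppose that it fails in a market of type (a), at shares $h$ with support $J$. Let $I$ be the set of indices attaining $\lambda(h)$. Then some nonzero $\gamma\in\mathbb R^I$ with zero sum makes $\sum_i\gamma_ia_i$ constant on the face of the simplex spanned by $J$.

Fix one such $\gamma$ for each pair $(J,I)$ that admits one. Since $b_i-a_i(h)$ is the same for all $i\in I$, the sum $\sum_i\gamma_ib_i$ must equal the corresponding constant. This gives finitely many hyperplanes. $\square$

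Let $\Sigma(x)=\operatorname{diag}(x)-xx^t$ be the covariance of a draw with probabilities $x$, and let $\mathbf 1=\sum_w\mathbf 1_w$.

**Lemma 4.2** *Under H₂, there are positive constants $\eta$, $C$ and $\mu_0\le1$ such that, for all $x\in X$:*

*(i) If $0\le\delta\le\eta$, then $X_{S(x,\delta)}$ contains a point within distance $C\delta$ of $x$.*

*(ii) If $r$ is transversal, then $\langle v,\Sigma(x)v\rangle\ge\mu_0|v|^2$ for all $v\in L_{S(x,\eta)}\cap\mathbf 1^\perp$.*

**Proof.** (i) If $X_S$ is empty, the largest slack in $S$ has a positive minimum over $X$. Take $\eta$ below these finitely many minima. Then $X_{S(x,\delta)}$ is nonempty, and $x$ violates its defining constraints by at most $\delta$. By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the largest violation.

(ii) Suppose that no small $\eta$ and $\mu_0$ work. Take counterexamples with $\eta,\mu_0\to0$, and pass to a convergent subsequence on which $S(x,\eta)$ is constant. In the limit we obtain $x\in X$ and a unit vector $v\in L_{S(x,0)}\cap\mathbf 1^\perp$ with $\langle v,\Sigma(x)v\rangle=0$. Thus $v$ equals a constant $\gamma$ on the support of $x$. Transversality gives $v=\gamma\mathbf 1$, which is impossible. $\square$

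Let $S$ be an index set that meets every $I_w$. Choose $i_w\in S\cap I_w$ and define
$$s_S=s+\sum_w\ell_{i_w},\qquad \varphi_S=\sum_w\min_{i\in S\cap I_w}(\ell_i-\ell_{i_w}).$$
Then $s_S+\varphi_S\ge r$ on $X$, and $\varphi_S$ is invariant under translations orthogonal to $L_S$. For $\beta\ge0$ and $|u|\le\rho:=\min_wd_w/\sqrt{|K|}$, consider
$$f_S(\beta,u)=\max\big\{s_S(\nu)+\varphi_S(\nu-u):\ \nu\ge0,\ \Delta\nu\le\beta,\ \langle\mathbf 1_w,\nu-u\rangle=d_w\ \forall w\big\}.\tag{4}$$

Here $\nu$ stands for realized sales per period, $u$ for noise, and $\nu-u$ for planned sales. Only the kinks and the market totals are evaluated at planned sales. As a result, the noise matters only in the directions of $L_S$.

The zero columns of $\Delta$ make (4) feasible, and its solution $\nu_S(\beta,u)$ is unique. When $S$ contains all indices and $u=0$, we recover (3), whose solution we denote by $z(\beta)$.

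**Lemma 4.3** *The maps $\nu_S$, $f_S$ and $z$ are bounded and Lipschitz continuous.*

**Proof.** The argument is that of Yen (1995). For small $\gamma>0$, the map $\nu\mapsto\nu+\gamma\nabla s_S(\nu)$ is a contraction. Let $J(y,\beta,u)$ maximize $\gamma\varphi_S(\nu-u)-|\nu-y|^2/2$ over the feasible set of (4). As a proximal map, $J$ is nonexpansive in $y$.

By the optimality conditions, the graph of $J$ is a finite union of polyhedra. A single-valued map with such a graph and a convex domain is Lipschitz (Robinson 1981). Now $\nu_S(\beta,u)$ is the fixed point of the uniform contraction $\nu\mapsto J(\nu+\gamma\nabla s_S(\nu),\beta,u)$, so it is Lipschitz in $(\beta,u)$. The feasible sets are uniformly bounded, and the remaining claims follow. $\square$

## 5. A piecewise re-optimization strategy

Fix constants $\theta\ge1$ and $t_0\ge3$, to be chosen below, such that
$$\delta_t:=\theta\sqrt{(\log t)/t}\le\eta\qquad\text{for } t>t_0 .$$

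**The rounding policy.** In each period $t>t_0$:

1. Solve (3) to obtain $z_t=z(c_t/t)$.
2. Play the point $x_t$ of $X_{S(z_t,\delta_t)}$ nearest to $z_t$.

In the last $t_0$ periods, play a point of $X$ supported on zero columns of $\Delta$.

By Lemma 4.2, $|x_t-z_t|\le C\delta_t$. A flight that lacks a seat has $z_{t,j}=0$, hence $x_{t,j}=0$, so the policy is feasible. When every VOT is uniform, both steps are convex quadratic programs, as is the recovery of fares in Theorem 3.1(ii).

**The benchmark.** Given $N\ge2$ and $c$, put
$$z^*=z(c/N),\qquad S=S(z^*,\eta),\qquad L=L_S\cap\mathbf 1^\perp,$$
and let $\Pi$ be the orthogonal projection onto $L$. Define three parameters as follows.

| | $\sigma$ | $\mu$ | $E_N$ |
|---|---|---|---|
| $r$ transversal | $0$ | $\mu_0$ | $\log N$ |
| otherwise | $(\log N)^{1/3}N^{-1/6}$ | $\sigma^2$ | $(N\log N)^{1/3}$ |

Let $\Gamma_t$ be a centred Gaussian vector in $L$, independent of the control process, with covariance $t(\Pi\Sigma(z^*)\Pi+\sigma^2\Pi)$. On $L$, the eigenvalues of this covariance lie between $\mu t$ and $2t$. Write $[\,\cdot\,]$ for the projection onto the ball of radius $\rho$, and set
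$$F_t(c',m)=t\,f_S\big(c'/t,[\Pi m/t]\big),\qquad U_t(c')=\mathbb E\,F_t(c',\Gamma_t).$$
By Lemma 4.3, $|F_t|\le Ct$, and $F_t$ is Lipschitz in $m$, uniformly in $t$ and $c'$.

**Theorem 5.1** *Under H₂, there are constants $\theta$, $t_0$ and $C$, independent of $N\ge2$ and of $c$, such that:*

*(i) Every policy for the control problem has expected reward at most $U_N(c)+CE_N$.*

*(ii) The rounding policy has expected reward at least $U_N(c)-C(E_N+\log^2N)$.*

**Proof.** We write $s,\varphi,f$ for $s_S,\varphi_S,f_S$. The constant $C$ may change from line to line. There are finitely many sets $S$, so it can be taken independent of $N$ and $c$.

Put $\varepsilon_t=\xi_t-x_t$. These are martingale differences with $\mathbb E|\varepsilon_t|^2\le1$. They are orthogonal to $\mathbf 1$, so $\varepsilon_t-\Pi\varepsilon_t$ is orthogonal to $L_S$.

Slacks are Lipschitz. Hence there is a constant $\eta'>0$ such that, within distance $2\eta'$ of $z^*$, every index with zero slack belongs to $S$. At the points of $X$ in that ball, $s+\varphi=r$. A local maximum of a concave function is global, so
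$$\nu_S(\beta,0)=z(\beta)\qquad\text{whenever }|z(\beta)-z^*|\le\eta'.\tag{5}$$

**Step 1: replacing one period's noise.** Let $\xi$ be drawn with probabilities $x\in X$, independently of $\Gamma_{t-1}$, and let $\varepsilon=\xi-x$. Let $F$ be a translate of any of the functions $F_\tau(c',\cdot)$. We claim that
$$\big|\mathbb EF(\Gamma_{t-1}+\varepsilon)-\mathbb EF(\Gamma_t)\big|\le\frac\kappa8|x-z^*|^2+Ce_t,\qquad e_t=\frac{\sigma^2}{\sqrt{\mu t}}+\frac1{\mu t}.\tag{6}$$

For $t=1$, this follows from the Lipschitz property. For $t\ge2$, consider $\bar F(m)=\mathbb EF(\Gamma_{t-1}+m)$ on $L$. Place one derivative on $F$ and the others on the Gaussian density. This bounds the second derivatives of $\bar F$ by $C/\sqrt{\mu t}$ and its third derivatives by $C/(\mu t)$.

The left side of (6) equals $|\mathbb E\bar F(\Pi\varepsilon)-\mathbb E\bar F(\Gamma_1)|$. Both vectors have mean zero and bounded third moments, and their covariances differ by at most $C(|x-z^*|+\sigma^2)$. Taylor's formula at $0$ gives the bound
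$$C\,\frac{|x-z^*|+\sigma^2}{\sqrt{\mu t}}+\frac C{\mu t},$$
and Young's inequality gives (6). In both rows of the table, $\sum_{t\le N}e_t\le CE_N$.

**Step 2: proof of (i).** For an arbitrary policy, let
$$M=\sum_t\varepsilon_t,\qquad \bar x=\frac1N\sum_tx_t,\qquad \nu=\frac1N\sum_t\xi_t=\bar x+\frac MN .$$
Strong concavity gives
$$\sum_tr(x_t)\le Ns(\bar x)+N\varphi(\bar x)-\kappa\sum_t|x_t-\bar x|^2 .$$
Concavity and the Lipschitz continuity of $\nabla s$ give
$$Ns(\bar x)\le Ns(\nu)-\langle\nabla s(z^*),M\rangle+C|\nu-z^*|\,|M| .$$

Suppose that $|M|\le\rho N$, and let $u=\Pi M/N$. Then $\nu$ is feasible in (4) at $(c/N,u)$, and $\varphi(\bar x)=\varphi(\nu-u)$. By (5) and Lemma 4.3, the solution of that program lies within $C|M|/N$ of $z^*$. Strong concavity about that solution yields
$$Ns(\nu)+N\varphi(\bar x)\le F_N(c,M)-\frac\kappa2N|\nu-z^*|^2+C\frac{|M|^2}N .$$

Combine the three inequalities, using
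$$C|\nu-z^*||M|\le\frac\kappa4N|\nu-z^*|^2+C'\frac{|M|^2}N,\qquad |\nu-z^*|^2\ge\frac12|\bar x-z^*|^2-\frac{|M|^2}{N^2},$$
and the identity $\sum_t|x_t-z^*|^2=\sum_t|x_t-\bar x|^2+N|\bar x-z^*|^2$. We obtain
$$\sum_tr(x_t)\le F_N(c,M)-\langle\nabla s(z^*),M\rangle-\frac\kappa8\sum_t|x_t-z^*|^2+C\frac{|M|^2}N.\tag{7}$$
After enlarging $C$, inequality (7) also holds when $|M|>\rho N$, since all its other terms are $O(N)$.

Next apply (6), conditionally on the history before period $t$, to $F(m)=F_N(c,m+\sum_{\tau>t}\varepsilon_\tau)$. The resulting differences telescope, so
$$\mathbb EF_N(c,M)\le U_N(c)+\frac\kappa8\sum_t\mathbb E|x_t-z^*|^2+CE_N .$$
Take expectations in (7). The quadratic sums cancel, $\mathbb EM=0$, and $\mathbb E|M|^2\le N$. This proves (i).

**Step 3: stability of the rounding policy.** Part (ii) is trivial if $N\le t_0$, so let $N>t_0$. We show that
$$\mathbb E\max_{t\le\tau\le N}|z_\tau-z^*|^2\le C\delta_t^2\qquad(t_0<t\le N).\tag{8}$$

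For $t\le m$, the point $z_m$ solves (3) with $\beta=(c_m-(m-t)\Delta z_m)/t$. It is clearly feasible. If a feasible $y$ were better, then $((m-t)z_m+ty)/m$ would improve on $z_m$ for $\beta=c_m/m$.

Lemma 4.3 now gives, for $m/2\le t\le m$ and $t>t_0$,
$$|z_t-z_m|\le\frac Cm\Big|\sum_{\tau=t+1}^m(\xi_\tau-z_m)\Big|\le\frac Cm\sum_{\tau=t+1}^m|z_\tau-z_m|+Y_m,$$
where
$$Y_m=C\delta_m+\frac Cm\max_t\Big|\sum_{\tau=t+1}^m\varepsilon_\tau\Big|$$
and the maximum is over the same range of $t$. The discrete Gronwall inequality gives $\max_t|z_t-z_m|\le e^CY_m$. Doob's inequality gives $\|Y_m\|_{L^2}\le C\delta_m$.

Add these $L^2$ bounds over $m=N,\lceil N/2\rceil,\lceil N/4\rceil,\dots$, as long as $m>t$. These values are geometrically spaced, so their $\delta_m$ sum to $O(\delta_t)$. This proves (8).

**Step 4: the loss in one period.** Fix a history with $t>t_0$ and $|z_t-z^*|\le\eta'$. With expectations conditional on this history, we claim that
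$$\mathbb EF_t(c_t,\Gamma_{t-1}+\varepsilon_t)\le r(x_t)+\mathbb EU_{t-1}(c_{t-1})+C\delta_t^2.\tag{9}$$

For a suitable constant $C_1$, the event $\mathcal G=\{|\Gamma_{t-1}|\le C_1\sqrt{t\log t}\}$ fails with probability at most $t^{-2}$. Its complement contributes $O(1/t)$ to (9). On $\mathcal G$, the truncation $[\,\cdot\,]$ is inactive once $t_0$ is large. There we define
$$u=\frac{\Gamma_{t-1}+\Pi\varepsilon_t}{t},\qquad \nu=\nu_S(c_t/t,u),\qquad y=\nu-u,$$
$$u'=\frac{\Gamma_{t-1}}{t-1},\qquad \nu'=\frac{t\nu-\xi_t}{t-1},\qquad y'=\nu'-u'.$$

By (5) and Lemma 4.3, both $\nu$ and $y'$ lie within $C_2\sqrt{(\log t)/t}$ of $z_t$, where $C_2$ does not depend on $\theta$. We can therefore choose $\theta$, and then $t_0$, so large that the following hold.

- Every $j$ with $z_{t,j}>\delta_t$ has $\nu_j\ge1/t$.
- Every $i\in I_w$ with zero slack at $y'$ belongs to both $S(z_t,\delta_t)$ and $S$.

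The index $j$ that is drawn has $x_{t,j}>0$, hence $z_{t,j}>\delta_t$. The first property then gives $\nu'\ge0$. Clearly $\Delta\nu'\le c_{t-1}/(t-1)$. Furthermore,
$$ty=(t-1)y'+x_t+(\varepsilon_t-\Pi\varepsilon_t),\tag{10}$$
where the last term is orthogonal to $L_S$. Hence $\langle\mathbf 1_w,y'\rangle=d_w$ for all $w$. Thus $\nu'$ is feasible in the program that defines $F_{t-1}(c_{t-1},\Gamma_{t-1})$.

By the second property, an affine piece that is minimal at $y'$ belongs to $S$ and is also minimal at $x_t$. So $\varphi$ is affine on the segment $[y',x_t]$, and (10) gives
$$t\varphi(y)=(t-1)\varphi(y')+\varphi(x_t).\tag{11}$$
The same property gives $s(x_t)+\varphi(x_t)=r(x_t)$.

For the smooth part, we expand twice about $\nu$ and use $|x_t-\nu|\le C\delta_t$:
$$\begin{aligned}ts(\nu)-(t-1)s(\nu')&\le s(\nu)+\langle\nabla s(\nu),\xi_t-\nu\rangle+C/t\\&\le s(x_t)+\langle\nabla s(\nu),\varepsilon_t\rangle+C\delta_t^2.\end{aligned}\tag{12}$$
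The point $\nu$ is within $C/t$ of $\nu_S(c_t/t,\Gamma_{t-1}/t)$. The latter point and the event $\mathcal G$ are determined by $\Gamma_{t-1}$, which is independent of $\varepsilon_t$. The inner product in the last line of (12) therefore contributes $O(1/t)$ in expectation. Adding (11) and (12) proves (9).

**Step 5: proof of (ii).** Let $\tau$ be the first period reached in which $t=t_0$ or $|z_t-z^*|>\eta'$. For $t>\tau$, inequalities (6) and (9) give
$$U_t(c_t)\le r(x_t)+\mathbb E[U_{t-1}(c_{t-1})\mid\text{history}]+C\big(|z_t-z^*|^2+\delta_t^2+e_t\big).$$
Sum over $t>\tau$ and take expectations. Both $U_\tau(c_\tau)$ and the reward of the last $\tau$ periods are at most $C\tau$ in absolute value. By (8),
$$U_N(c)\le\mathbb E\sum_{t=1}^Nr(x_t)+C\,\mathbb E\tau+C\sum_{t\le N}\delta_t^2+CE_N .$$
By (8) and Markov's inequality, $\Pr(\tau\ge t)\le C\delta_t^2$ for $t>t_0$. Hence both $\mathbb E\tau$ and $\sum_{t\le N}\delta_t^2$ are $O(\log^2N)$. $\square$

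**Proof of Theorem 2.1.** By Lemma 4.1, Theorem 5.1 applies. By Theorem 3.1, its upper bound holds for $V_N(c)$, and the rounding policy can be implemented by fares without loss. $\square$

The same argument identifies the optimal revenue.

**Corollary 5.1** *Under H₀ and H₁, if $r$ is transversal, then $V_N(c)=U_N(c)+O(\log^2N)$, uniformly in $c$.*

## 6. Back to the Air Canada example

In the market of Table 1, let $N$ be even and let Air Canada have $N/2$ seats. If its share is $y$, its marginal traveller has VOT $90(1-y)$. Its revenue per period is then
$$r(y)=y\,\min\{2490-720y,\ 2940-1620y\}.$$
The unconstrained maximum is at $y=49/54$. At the static solution $y=1/2$, the revenue is $1065$ and the slope drops from $1770$ to $1320$. Thus
$$r(y)=s(y)-225\,|y-\tfrac12|,$$
where $s$ is strongly concave, $s'$ is Lipschitz, and $s'(1/2)=1545$.

**The optimal revenue.** Apply Theorem 5.1 with two outcomes, sale and no sale, extending $s$ to $\mathbb R^2$ as in Lemma 4.1. The kink has full support, so $r$ is transversal. The objective of (4) is increasing in $y$ on $[0,1/2]$. Hence, up to a linear term of mean zero, $f_S(1/2,(u,-u))=1065-225|u|$. The first coordinate of $\Gamma_N$ has variance $N/4$, and the truncation changes $U_N$ by $o(1)$. Therefore
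$$V_N(N/2)=1065N-225\sqrt{\frac N{2\pi}}+O(\log^2N).\tag{13}$$
The static value overstates what any policy can earn by about $90\sqrt N$.

**Ordinary re-solving.** This policy plays $y_t=\min\{c_t/t,49/54\}$. We have $\mathbb E\sum_ty_t\le N/2$ and
$$r(y)\le1065+1545(y-\tfrac12)-225|y-\tfrac12|.$$
Its revenue is thus at most $1065N-225\sum_t\mathbb E|y_t-\frac12|$.

Until $c_t/t$ exceeds $49/54$, the process $c_t$ counts the marked balls left in an urn that is sampled without replacement. Fix $\gamma\in(0,1)$ and let $t=\lceil\gamma N\rceil$. The marked fraction is a martingale with variance $O(1/N)$ at period $t$. By Doob's inequality, the threshold has been exceeded by then with probability $o(1)$.

The hypergeometric central limit theorem now shows that $\sqrt N(y_t-\frac12)$ converges in law to a centred normal variable of variance $(1-\gamma)/(4\gamma)$. By Fatou's lemma,
$$\liminf_{N\to\infty}\frac1{\sqrt N}\sum_t\mathbb E\big|y_t-\tfrac12\big|\ \ge\ \frac1{\sqrt{2\pi}}\int_0^1\sqrt{\frac{1-\gamma}\gamma}\,d\gamma=\frac{\pi/2}{\sqrt{2\pi}} .$$
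Comparing with (13), ordinary re-solving loses at least $51\sqrt N$ against the optimal policy for all large even $N$.

**The rounding policy.** In the three-flight representation (1), the only kink is $h_1=1/2$. There the support contains flight 1 and at least one other flight, so $r$ is transversal and the loss is $O(\log^2N)$. For $t>t_0$, the policy holds the fare at $2130$ while $c_t/t$ stays in a band around $1/2$ whose width is of order $\delta_t$. Ordinary re-solving instead pays for the kink on every fluctuation.

## 7. Conclusion

With fares attached to flights and under H₀ and H₁, the bilevel pricing model admits a simple dynamic policy whose loss is well below $\sqrt N$ at every capacity. For competitors' fares in general position, the loss is $O(\log^2N)$. The boundaries between market structures are central to this policy, which stays on a boundary until sales give clear reason to leave it. Theorem 5.1 gives the same guarantees for any demand model that satisfies H₂.

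The results have limits. The constants, including $\theta$ and $t_0$, depend on the conditioning of the data and may be large. We do not claim that either rate is the best possible for this policy. A nonuniform VOT facing several competing flights can produce curved kinks, to which Lemma 4.3 does not apply. Finally, fares that must be sums of leg fares are covered only when leg fares can generate every vector of flight fares, as they can in the original Montreal–Shanghai network when signs are unrestricted.
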